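# The Cost of Comparing Densities Only at Held-Out Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Unnormalized density models are commonly tuned and compared by the held-out score matching loss, by kernel Stein discrepancies, or by test likelihood. Apart from a normalizing constant, these criteria are *local*: they examine a model only at the validation points. We determine how well any local criterion can select a model in Fisher divergence, and how much each further evaluation of the models helps.

We work on the $D$-dimensional torus, with a smooth target and candidates whose scores are bounded and $\Lambda$-Lipschitz, and measure regret against a large constant multiple of the best candidate's divergence. For two candidates, $n$ validation points and a twice-differentiable target, the minimax regret of local criteria is of order $n^{-1/2}$ when $D\le4$, and $\min\{\Lambda n^{-1/2},n^{-4/(D+4)}\}$ when $D>4$. The lower bound allows exact normalizers and derivatives of every order. Evaluating the scores at $n$ jittered points gives $n^{-1/2}$ for every $D$ and $\Lambda$. Our matching bounds extend to smoother targets, many candidates, and every budget of extra evaluations.

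## 1 Introduction

Choosing between fitted models is usually much easier than fitting them. In total variation, a validation set of size $n$ selects among $K$ densities up to a constant factor and an error of order $\sqrt{\log K/n}$, whatever the dimension (Yatracos, 1985; Devroye & Lugosi, 2001). One might expect the same when the quantity of interest is the *score*, the gradient of the log density.

The deep kernel exponential families of Wenliang, Sutherland, Strathmann & Gretton (2019) depend on such comparisons in two ways. Their kernels and regularizers are chosen by a held-out score matching loss. Their main empirical conclusion, that these models estimate scores better than deep likelihood models, is assessed on real data with that loss and with Stein discrepancies, alongside test likelihoods.

Their experiments also show signs of difficulty. The held-out loss becomes noisy when the fitted model has high curvature, and on two benchmarks it ranks the models differently from the Stein discrepancies. It is natural to look for a better criterion, perhaps with a robust mean, a curvature penalty or a tuned Stein kernel.

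We find the limit of all such improvements. Each of them still reads the model and its derivatives only at the validation points. For smooth targets on the torus and candidates with bounded scores, we compute the minimax regret under this restriction, up to constants. It is governed by two sources of information: second derivatives, whose value falls as the candidates' curvature grows, and pairs of nearby validation points, which become rare as the dimension grows. When both are weak, local criteria suffer a curse of dimensionality even with two candidates.

The curse disappears if the models can be evaluated elsewhere. A variant of denoising score matching, with one score evaluation near each validation point, attains a rate whose exponent does not depend on the dimension. We give the full tradeoff between the number of these evaluations and the regret.

## 2 Background

**Score matching.** Let $\mathbb T=\mathbb R^D/\mathbb Z^D$. We observe a validation sample $X_1,\dots,X_n$, drawn independently from an unknown density $p_0$ on $\mathbb T$. The candidates $p_1,\dots,p_K$ are fixed, as they would be after conditioning on a training set. Write $s_j=\nabla\log p_j$. The Fisher divergence and its held-out surrogate are

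$$
J(p_j)=\frac12\int\|s_j-s_0\|^2p_0,\qquad
\hat J(p_j)=\frac1n\sum_{i=1}^n\Big[\operatorname{div}s_j(X_i)+\tfrac12\|s_j(X_i)\|^2\Big].
$$

Integration by parts shows that $\mathbb E\hat J(p_j)-J(p_j)$ does not depend on $j$ (Hyvärinen, 2005).

Fix an integer $\beta\ge2$ and a constant $L\ge1$. We assume throughout that:

- $\log p_0$ is $C^\beta$, with all partial derivatives of orders $1,\dots,\beta$ bounded by $L$;
- each candidate is a positive $C^1$ density whose score is $\Lambda$-Lipschitz and satisfies $\|s_j\|\le L$.

The curvature bound $\Lambda\ge1$ may grow with $n$. Under these assumptions $p_0$ lies between two positive constants and every $J(p_j)$ is bounded.

**Selection rules.** An *evaluation* at $x$ returns, for every $j$, the normalized value $\log p_j(x)$ and all of its partial derivatives that exist at $x$. A rule with *budget* $Q$ receives the sample and the evaluations at $X_1,\dots,X_n$. It may make $Q$ further evaluations at adaptively chosen points, and then returns an index $\hat\jmath$. Rules may be randomized and may know $\beta$, $L$ and $\Lambda$. Budget $Q=\infty$ means complete knowledge of the candidates.

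A rule is *local* if $Q=0$. Local rules include any combination of:

- the loss $\hat J$, and its sliced, trimmed or curvature-penalized versions;
- test log-likelihood with the exact normalizer, and other local scoring rules (Parry et al., 2012);
- the kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016) and the finite-set Stein discrepancy (Jitkrittum et al., 2017), with kernels and test locations tuned on the same information.

The finite-set discrepancy is local because its test locations enter through the kernel alone.

As is usual in density selection, we allow a constant factor $A$ in front of the best divergence. The *regret* of a rule is

$$
\sup_{p_0,p_1,\dots,p_K}\Big\{\mathbb E\,J(p_{\hat\jmath})-A\min_jJ(p_j)\Big\},
$$

and $\mathcal R_Q$ is its infimum over rules with budget $Q$.

## 3 Selecting Models on Held-Out Data

Let $k=\log K$, and define

$$
r(m)=\Big(\frac km\Big)^{\frac{\beta-1}{\beta}},\qquad
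r_{\rm SM}=\Lambda\sqrt{\frac kn},\qquad
r_{\rm pair}=\Big(\frac{k}{n^2}\Big)^{\frac{2(\beta-1)}{D+2\beta}},
$$

with $r(0)=\infty$ and $r(\infty)=0$. Our main result is the following.

**Proposition 1.** *There is $A_0=A_0(D,\beta,L)\ge1$ with the following property. For $A\ge A_0$, $\Lambda\ge1$, $0\le Q\le\infty$, and $K\ge2$ with $k\le n^{D/(D+2\beta)}$,*

$$
\mathcal R_Q\asymp\max\Big\{r(n),\ \min\{r_{\rm SM},\,r_{\rm pair},\,r(Q)\}\Big\}.\tag{1}
$$

*The implied constants depend only on $D,\beta,L,A$. The lower bound holds for every $A\ge1$.*

(Proof in Appendices A and B.) At the largest permitted $K$, the rate $r(n)$ reaches $n^{-2(\beta-1)/(D+2\beta)}$, the usual nonparametric rate for estimating a gradient with no candidates at all.

Each term inside the minimum corresponds to a method. The first is minimization of $\hat J$. The other two use a loss on pairs of points.

**A paired loss.** Divide $\mathbb T$ into cubic cells of side $h$, where $1/h$ is an integer. Let $\{\pi_a\}$ be an orthonormal basis for the polynomials of degree at most $\beta-1$ in $L^2([0,1]^D)$. For $x,y$ in the same cell, with coordinates $\tilde x,\tilde y$ after rescaling that cell to $[0,1]^D$, put $\Pi_h(x,y)=\sum_a\pi_a(\tilde x)\pi_a(\tilde y)$ and

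$$
\mathcal L(s;x,y)=\tfrac12\Pi_h(x,y)\|s(y)\|^2-\nabla_y\Pi_h(x,y)\cdot s(y).\tag{2}
$$

For $\beta=2$, $\nabla_y\Pi_h$ is $12/h^2$ times the displacement of $x$ from the centre of its cell. Thus $x$ gives a noisy measurement of the true score, which is compared with the candidate's score at $y$. No second derivatives are needed. The point $y$ can be simulated, or it can be another validation point.

> **Algorithm 1: Paired validation**
>
> *Jittered version, with $m\le\min\{n,Q\}$.* For each $i\le m$, draw $Y_i$ uniformly from the cell of $X_i$ and form the pair $(X_i,Y_i)$.
>
> *Local version.* Let $G=\lceil nh^D\rceil$ and draw $G$ independent Poisson variables of mean $n/(2G)$. If their sum exceeds $n$, return $1$. Otherwise take consecutive groups of these sizes from the sample. Whenever a group has at least two points in a cell, pair the first two.
>
> *Return* an index $j$ minimizing the sum of $\mathcal L(s_j;X,Y)$ over the pairs.

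**Proposition 2.** *Under the conditions of Proposition 1, with $h$ chosen as in Appendix A, the jittered version has regret $O(r(m))$ and the local version has regret $O(\max\{r(n),r_{\rm pair}\})$. Neither bound depends on $\Lambda$.*

(Proof in Appendix A.)

### 3.1 Hiding the Better Model

The lower bound perturbs the uniform density by a small wave in each cell. Two candidates carry opposite copies of a similar wave, so one has nearly the right score and the other has nearly its negative. To distinguish them, a rule must learn whether the sample favours the crests or the troughs of a candidate's wave.

We arrange that one evaluation says almost nothing about which of these it has hit. A random offset in each cell hides the height. The slope takes the same values on crests and troughs. The curvature would normally separate them, so we cover both with fine parabolic ripples, making each sign of curvature almost equally likely. The wave has no higher derivatives to reveal.

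An isolated validation point then carries only the small imbalance between the two signs of curvature, which gives $r_{\rm SM}$. To learn more, the rule needs a second look at the same cell. This comes from another validation point, giving $r_{\rm pair}$, or from its budget, giving $r(Q)$.

These candidates are only piecewise smooth. For criteria that use finitely many derivatives and no normalizer, they can be replaced by Gaussian kernel exponential families. Let $V$ be the space of finite sums $\sum_a\alpha_a\,\mathsf k(\cdot,z_a)$, where $\mathsf k$ is a periodized Gaussian kernel of any fixed bandwidth. This is the "lite" parameterization of Wenliang et al., with no limit on the number of inducing points.

**Proposition 3.** *The lower bound of Proposition 1 for $Q=0$ remains true if the candidates must also have the form $p_j\propto e^{f_j}$ with $f_j\in V$, and the rule sees the sample together with the values and derivatives of the $f_j$ at the sample points, up to any fixed order.*

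(Proof in Appendix C.)

### 3.2 The Held-Out Score Matching Loss

We can now place the standard criterion relative to the optimum.

**Proposition 4.** *For every $A\ge1$, minimizing $\hat J$ has regret $O(\min\{1,r_{\rm SM}\})$. For $K=2$, its regret is also at least a constant multiple of $\min\{1,\Lambda/\sqrt n\}$.*

(Proof in Appendix D.) With two candidates, held-out score matching is therefore rate-optimal among local rules exactly when $\Lambda/\sqrt n\lesssim\max\{r(n),r_{\rm pair}\}$. In that range, no local modification improves its worst-case regret by more than a constant factor. Beyond it, discarding second derivatives and pairing nearby points gives a better rate.

### 3.3 Previous Work on Validating Scores

Selection by the score matching loss has been analysed for parametric models (Matsuda et al., 2021) and for exponentiated kernel density estimators (Imai et al., 2022). These results concern particular criteria and model families.

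Yakovlev et al. (2025) show that ordinary score matching can match the rates of denoising score matching, using bounds on high-order derivatives of the candidates. We control only the candidates' scores and curvature, and find that a gap can then open for every local criterion. The inefficiency results of Koehler et al. (2023) come from poor isoperimetry. Our densities are within a factor of two of uniform, so our obstruction is a different one.

Wibisono et al. (2024) obtain the rate $n^{-2/(D+4)}$, up to logarithms, for *estimating* a Lipschitz score of a sub-Gaussian density. For $K=2$ and $\beta=2$, $r_{\rm pair}$ is the square of that rate. Gupta et al. (2024) give finite-class guarantees for denoising score matching (Vincent, 2011), measured against the smoothed score.

Several of our tools are borrowed:

- The jittered rule is a higher-order variant of denoising and of the mean shift (Fukunaga & Hostetler, 1975). Its analysis is a standard least-squares argument.
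- The local paired rule is close in spirit to a footnote of Wenliang et al., which observes that a narrow Stein kernel yields a reweighted Fisher divergence.
- Pairing points in small cells, and priors under which a lone point is uninformative, come from functional estimation (Birgé & Massart, 1995; Robins et al., 2008, 2009).
- The reduction to testing signs is Assouad's method (see Tsybakov, 2009).

To our knowledge, the lower bound over all local criteria, the construction behind it, and the tradeoff (1) are new.

## 4 Consequences for Two Models

For $K=2$ and $\beta=2$, Propositions 1 and 4 give the following regrets, each sharp up to constants.

| Rule | Regret |
|---|---|
| Held-out score matching | $\min\{1,\Lambda n^{-1/2}\}$ |
| Best local rule, $D\le4$ | $n^{-1/2}$ |
| Best local rule, $D>4$ | $\min\{\Lambda n^{-1/2},\,n^{-4/(D+4)}\}$ |
| Best rule with $Q\ge n$ | $n^{-1/2}$ |

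For example, take $D=20$ and allow arbitrary curvature. Regret $\delta$ requires of order $\delta^{-6}$ validation points for a local rule, and of order $\delta^{-2}$ with jittering.

For smoother targets the gap does not require large curvature. If $\beta\ge3$ and $\Lambda=1$, local rules are polynomially worse than unrestricted rules exactly when $D>2\beta$. With $\beta=4$ and $D\ge16$, the two rates are $n^{-1/2}$ and $n^{-3/4}$.

Finally, whenever $\mathcal R_0/\mathcal R_\infty\to\infty$, a budget of order $n$ is necessary as well as sufficient to attain the unrestricted rate.

## 5 Discussion

The criteria used to tune and assess deep kernel exponential families share a worst-case limit, which comes from where they evaluate the model. Evaluating scores slightly away from the data removes that limit. It also avoids second derivatives in the validation loss.

Our lower bounds concern adversarial candidates. They do not show that a particular training algorithm produces such candidates, or that any published ranking is wrong. The good candidate in our construction approximates the target without equalling it, and we leave open the case where one candidate is known to be exact. The upper bounds assume known smoothness and use a positive lower bound on $p_0$. We have not treated adaptation to $\beta$, tails on $\mathbb R^D$, or the dependence of the constants on $D$.

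# Supplementary material

## A Upper bounds

In this appendix, $c$, $C$ and $h_0\le1$ are positive constants depending only on $D,\beta,L$. The values of $c$ and $C$ may change between lines.

**Lemma 5.** *Consider finitely many independent slots, each either empty or holding a pair $(X,Y)$ of points in a common cell. Suppose that:*

1. *given that a slot is occupied and given $Y$, the point $X$ has law $p_0$ conditioned on the cell of $Y$;*
2. *for every measurable set $E$, the expected number of points $Y$ in $E$ lies between $cm\operatorname{vol}(E)$ and $Cm\operatorname{vol}(E)$.*

*If $h\le h_0$, any minimizer $\hat\jmath$ of the summed loss (2) satisfies*

$$
\mathbb E\,J(p_{\hat\jmath})\le A_0\min_jJ(p_j)+C\Big(h^{2\beta-2}+\frac{k}{mh^2}\Big).
$$

*Proof.* Write $w=\Pi_h(X,Y)$ and $z=\nabla_y\Pi_h(X,Y)$, so that $|w|\le C$ and $\|z\|\le C/h$.

On each cell, $p_0$ is a polynomial of degree at most $\beta-1$ plus a remainder of size $O(h^\beta)$ whose gradient is $O(h^{\beta-1})$. Averaging against $\Pi_h$ over the cell reproduces the polynomial. If $\bar p$ is the average of $p_0$ on the cell of $Y$, then

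$$
\mathbb E[w\mid Y]=\frac{p_0(Y)}{\bar p}+O(h^\beta),\qquad
\mathbb E[z\mid Y]=\frac{\nabla p_0(Y)}{\bar p}+O(h^{\beta-1}).
$$

For small enough $h_0$, it follows that $\mathbb E[w\mid Y]\in[\frac12,2]$ and $\|\mathbb E[z-ws_0(Y)\mid Y]\|\le Ch^{\beta-1}$.

Fix $j$ and put $e=s_j(Y)-s_0(Y)$, which is bounded. The excess loss in an occupied slot is

$$
W=\mathcal L(s_j;X,Y)-\mathcal L(s_0;X,Y)=\tfrac12w\|e\|^2-e\cdot\big(z-ws_0(Y)\big).
$$

Set $W=0$ in an empty slot. In an occupied slot, $|W|\le C\|e\|/h$ and

$$
\tfrac18\|e\|^2-Ch^{2\beta-2}\le\mathbb E[W\mid Y]\le2\|e\|^2+Ch^{2\beta-2}.\tag{3}
$$

Take $\lambda=ch^2$, with $c$ small enough that $|\lambda W|\le1$ and $\lambda W^2\le\|e\|^2/16$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$,

$$
\log\mathbb E\exp(-\lambda W)\le-\lambda\,\mathbb E\Big[\mathbf 1_{\rm occupied}\big(\tfrac1{16}\|e\|^2-Ch^{2\beta-2}\big)\Big].
$$

Let $W_j$ be the sum of $W$ over slots. Independence, condition 2 and the bounds on $p_0$ give

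$$
\mathbb E\exp\Big\{\lambda\big(cmJ(p_j)-Cmh^{2\beta-2}-W_j\big)\Big\}\le1.
$$

Bound the term with index $\hat\jmath$ by the sum over $j$, and apply Jensen's inequality:

$$
cm\,\mathbb EJ(p_{\hat\jmath})\le\mathbb EW_{\hat\jmath}+Cmh^{2\beta-2}+k/\lambda.
$$

For every fixed $j$, we have $\mathbb EW_{\hat\jmath}\le\mathbb EW_j\le Cm\big(J(p_j)+h^{2\beta-2}\big)$ by (3). Dividing by $cm$ finishes the proof. ∎

*Proof of Proposition 2.* Consider first the jittered version. If $m<k$, the claim follows because $J$ is bounded. Otherwise take the $m$ pairs as slots. Condition 1 holds by construction. Condition 2 holds because the density of $Y_i$ is the cell average of $p_0$. Choosing $h\le h_0$ of order $(k/m)^{1/(2\beta)}$ gives regret $O(r(m))$.

For the local version, extend the sample to an infinite independent sequence, so that the groups can always be filled. By Chebyshev's inequality, this changes the output with probability at most $2/n$. The regret therefore changes by $O(1/n)$, which is $O(r(n))$.

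Use one slot for each group and cell. By Poisson splitting, the slots are independent. The number of points in a slot is Poisson with mean of order $\min\{1,nh^D\}$. Given that number, the points are independent draws from $p_0$ conditioned on the cell, so condition 1 holds.

A slot is occupied with probability of order $\min\{1,nh^D\}^2$. Hence condition 2 holds with

$$
m=Gh^{-D}\min\{1,nh^D\}^2\asymp\min\{n,\,n^2h^D\}.
$$

The remainder in Lemma 5 is then of order

$$
h^{2\beta-2}+\frac{k}{nh^2}+\frac{k}{n^2h^{D+2}}.
$$

Choose $h\le h_0$ of order $\max\{(k/n)^{1/(2\beta)},(k/n^2)^{1/(D+2\beta)}\}$. All three terms are then $O(\max\{r(n),r_{\rm pair}\})$. ∎

*Proof of the upper bound in Proposition 1.* If $Q\ge n$, use the jittered version with $m=n$. If $Q<n$, the best of the three rules in Propositions 2 and 4 has regret at most a constant times

$$
\min\big\{r_{\rm SM},\ \max\{r(n),r_{\rm pair}\},\ r(Q)\big\}.
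$$

This equals the right side of (1), because $r_{\rm SM}\ge r(n)$ and $r(Q)\ge r(n)$. ∎

## B The lower bound

We place a prior on the target and the candidates, and bound the average regret. Let $\kappa\in(0,\frac18]$ be a constant, to be chosen in terms of $A$ alone.

### B.1 A wave with hidden crests

Let $q$ be an odd positive integer. Define a $C^1$ function $T$ of period $4+2\kappa$ as follows.

- On a *ramp* of length $2$, it rises from $-1$ to $1$ with slope $1$.
- A *plateau* of length $\kappa$ follows, divided into $q$ equal pieces. On successive pieces, $T'$ moves linearly from $1$ to $-1$, then from $-1$ to $1$, and so on, ending at $-1$.
- The rest is determined by $T(t+2+\kappa)=-T(t)$.

Each piece has zero net displacement. We have $|T|\le2$ and $|T'|\le1$ everywhere, and $|T''|=2q/\kappa$ inside the plateau pieces.

Choose a smooth odd function $\psi$ on $[-1,1]$, equal to $\pm1$ near $\pm1$, with $0\le\psi'\le2$ and $\int_{-1}^1(\psi'-1)^2\le\kappa$. Let $S=\psi(T)$ on the ramps, $S=1$ on the upper plateau, and $S=-1$ on the lower plateau. Then $S$ is smooth and does not depend on $q$. On the plateaus,

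$$
T-S=\frac{(T')^2-1}{2T''},\tag{4}
$$

which is at most $\kappa/4$ in absolute value. We also have

$$
|T-S|\le1,\qquad \text{the period average of }(T'-S')^2\le\kappa,\qquad |T'+S'|\ge1\text{ on the ramps}.\tag{5}
$$

The candidates will use $T+\eta$, for a random offset $\eta\in[-B,B]$, where $B=6/\kappa$. Near the ends of its range, the value $T+\eta$ reveals information about $T$. We modify the target's wave to cancel this effect.

Take a smooth $v:\mathbb R\to[0,1]$ with $|v'|\le2$, equal to $1$ for $|y|\le B-4$ and to $0$ for $|y|\ge B-3$. Fix a smooth $\zeta$ supported in $(-\frac12,\frac12)$ with integral $1$. Define

$$
\mu(y)=\int_{-1}^1\psi(\tau)\,v\big(y-\tau+\psi(\tau)\big)\,d\tau,\qquad
U_\eta=S\,v(S+\eta)-\mu(T+\eta)\,\zeta(T).
$$

The second term is supported in the interiors of the ramps. Hence $U_\eta$ is smooth and does not depend on $q$, and each of its derivatives is bounded uniformly in $\eta$. Both $|U_\eta|$ and $|U_\eta'|$ are bounded by an absolute constant.

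Call $\eta$ *regular* if $|\eta|\le B-6$. In that case every relevant value of $v$ is $1$. Since $\psi$ is odd, this gives $U_\eta=S$.

**Lemma 6.** *Let $t$ be uniform over a period and let $\eta$ be independent and uniform on $[-B,B]$. Define the mark $\mathsf M=(T(t)+\eta,\,T'(t),\,T''(t))$. Then, almost surely,*

$$
\big|\mathbb E[U_\eta(t)\mid\mathsf M]\big|\le1/q.
$$

*Proof.* Put $y=T(t)+\eta$. If $|y|>B-2$, both terms of $U_\eta(t)$ vanish, because $|T-S|\le1$ and $|\tau-\psi(\tau)|\le1$.

Suppose $|y|\le B-2$. The joint density of $(t,y)$ is proportional to $\mathbf 1\{|y-T(t)|\le B\}$, so $t$ is still uniform given $y$.

If $T''=0$, the mark identifies a ramp, and $\tau=T(t)$ is conditionally uniform on $[-1,1]$. The conditional mean is

$$
\frac12\int_{-1}^1\Big[\psi(\tau)\,v\big(y-\tau+\psi(\tau)\big)-\mu(y)\zeta(\tau)\Big]d\tau=0.
$$

If $T''\ne0$, then $t$ is conditionally uniform on $q$ points, one in each piece with that sign of curvature. One plateau contains $(q+1)/2$ of these points and the other contains $(q-1)/2$. Thus $\mathbb E[S\mid\mathsf M]=\pm1/q$. By (4), $S+\eta=y-(T-S)$ is a function of the mark, and $\zeta(T)=0$. The conditional mean is therefore $\pm v(S+\eta)/q$. ∎

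### B.2 Targets and candidates

Let $H=(0,\frac12)\times(0,1)^{D-1}$, and choose a closed box $H'\subset H$ of volume at least $(1-\kappa)/2$. Take smooth functions $\chi,\tilde\chi$ with values in $[0,1]$ and compact support in $H$, both equal to $1$ on $H'$.

Let $\theta$ be uniform over a period and $\eta$ uniform on $[-B,B]$, independently. For $x\in H$, set

$$
t(x)=\nu x_1+\theta,\qquad
F(x)=\nu^{-1}\tilde\chi(x)\big(T(t(x))+\eta\big),\qquad
u(x)=\nu^{-1}\chi(x)\,U_\eta(t(x)).
$$

Extend these to the unit cube by $F(x+e_1/2)=-F(x)$, $u(x+e_1/2)=-u(x)$ and $t(x+e_1/2)=t(x)$. Then $F$ and $u$ integrate to zero and vanish near the boundary of the cube.

Choose $\nu\ge1$, depending only on $\kappa$ and $D$, large enough that for all $\theta$ and $\eta$:

- $|F|\le1$ and $|u|\le1$;
- the terms of $\nabla F$ and $\nabla u$ in which a cutoff is differentiated have norm at most $1$;
- $t(x)$ lies on a ramp for at least half the volume of $H'$.

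Both gradients are now bounded by an absolute constant. On $H'$, for regular $\eta$, they equal $T'e_1$ and $S'e_1$. The offset is irregular with probability $\kappa$, and $H\setminus H'$ has volume at most $\kappa/2$. So (5) gives

$$
\mathbb E\int_{[0,1]^D}\|\nabla F-\nabla u\|^2\le C_1\kappa,\tag{6}
$$

with $C_1$ an absolute constant.

Let $\rho\le1$ be the right side of (1), and put $h_*=\rho^{1/(2\beta-2)}$. For a small constant $\gamma>0$, set

$$
1/h=\lceil2/h_*\rceil,\qquad\varepsilon=\gamma h^\beta,\qquad\ell=\lfloor\log_2K\rfloor.
$$

Let $q$ be the largest odd integer not exceeding $\Lambda h^{2-\beta}$. Then $h_*/3\le h\le h_*/2$, $q\ge\Lambda h^{2-\beta}/3$, and $k/2\le\ell\le2k$.

We have $h_*\le\max\{(k/n)^{1/(2\beta)},(k/n^2)^{1/(D+2\beta)}\}$. The assumption $k\le n^{D/(D+2\beta)}$ therefore gives $h_*^{-D}\ge k$, so there are at least $\ell$ cells of side $h$. Form $\ell$ disjoint *blocks*, each of $\lfloor h^{-D}/\ell\rfloor$ cells. Together they cover at least half of $\mathbb T$.

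Give each cell $I$ independent variables $(\theta_I,\eta_I)$, and let $F_I,u_I$ be the resulting functions. For $\omega\in\{-1,1\}^\ell$ and $x$ in a cell $I$ of block $b$, with rescaled coordinate $\tilde x$, define

$$
g_\omega(x)=1+\varepsilon\omega_bu_I(\tilde x),\qquad
p_\omega(x)=1+\varepsilon\omega_bF_I(\tilde x).
$$

Both functions equal $1$ outside the blocks. They are exactly normalized, and give every cell mass $h^D$.

The target is $g_\omega$, with $\omega$ uniform and independent of the cell variables. The candidates are all $2^\ell$ densities $p_{\omega'}$ in a fixed order, with repetitions to make $K$ in total. The list of candidates does not depend on $\omega$.

These densities satisfy our assumptions. With constants depending only on $\kappa,D,\beta$, the derivatives of $g_\omega$ of order $i\le\beta$ are $O(\gamma h^{\beta-i})$. The gradient of $p_\omega$ is $O(\gamma h^{\beta-1})$, and its Lipschitz constant is $O(\gamma h^{\beta-2}q)=O(\gamma\Lambda)$. For small enough $\gamma$:

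- all the densities lie in $[\frac12,2]$;
- the target is admissible;
- the candidate scores are bounded by $\frac12$ and are $\frac\Lambda2$-Lipschitz.

Decreasing $\gamma$ further, we also have, in a cell $I$ of block $b$,

$$
\nabla\log p_{\omega'}-\nabla\log g_\omega=\gamma h^{\beta-1}\big(\omega'_b\nabla F_I-\omega_b\nabla u_I+E\big),\qquad\|E\|\le\sqrt\kappa.\tag{7}
$$

Here $E=O(\varepsilon)$ comes from the denominators of the scores.

### B.3 The signs cannot be recovered

Fix a rule with budget $Q$, and let $\hat\omega$ label the candidate it selects. We claim that, for $\gamma\le1/22$,

$$
\frac1\ell\sum_{b=1}^\ell\Pr(\hat\omega_b\ne\omega_b)\ge\frac14.\tag{8}
$$

We prove this after giving the rule additional information. Let $P_\omega$ be the law of everything it then sees, including its own randomness, averaged over the cell variables. Let $\omega^b$ be $\omega$ with sign $b$ reversed.

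We use the following bound. If $1+a$ and $1-a$ are densities with respect to a probability measure and $|a|\le\frac12$, then

$$
\mathrm{KL}(1+a\,\|\,1-a)\le\int\frac{4a^2}{1-a}\le8\|a\|_\infty^2.\tag{9}
$$

**Case 1: $\rho=r(n)$.** Reveal all the cell variables, and hence the candidates in full. Given its cell, each sample point in block $b$ contributes at most $8\varepsilon^2$ to $\mathrm{KL}(P_\omega\|P_{\omega^b})$, by (9). Other points contribute nothing. Thus

$$
\sum_b\mathrm{KL}(P_\omega\|P_{\omega^b})\le8\gamma^2h^{2\beta}n\le8\gamma^2k.
$$

**Case 2: $\rho>r(n)$.** Now $\rho=\min\{r_{\rm SM},r_{\rm pair},r(Q)\}$, and in particular $Q$ is finite. Along with the sample, reveal:

- the variables $(\theta_I,\eta_I)$ of every cell containing at least two sample points;
- the mark at $t(\tilde X_i)$ for every sample point that is alone in its cell;
- at each extra evaluation, the variables of the cell being queried.

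The function $T$ is piecewise quadratic, and almost surely no sample point lies at a breakpoint. A mark therefore determines $F_I$, and hence every candidate, in a neighbourhood of its sample point. So the original rule can be run from this information.

Every cell has mass $h^D$. The cell labels of the sample are therefore independent of the cell variables, and their law does not depend on $\omega$. Given the labels, the variables and points of different cells are independent. We apply the chain rule for $\mathrm{KL}(P_\omega\|P_{\omega^b})$, to which only cells in block $b$ contribute.

*Cells with several points.* Each point contributes at most $8\varepsilon^2$, by (9). Over the whole torus, the expected number of points that share a cell is at most $n^2h^D$.

*Cells with one point.* Take as reference the law under which $\tilde X$ is uniform and independent of $(\theta_I,\eta_I)$. The actual law has density $1+\varepsilon\omega_bu_I(\tilde X)$ with respect to it. The observed pair $(\tilde X,\mathsf M)$ thus has density $1+\varepsilon\omega_b\bar u$, where

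$$
\bar u=\mathbb E_{\rm ref}\big[u_I(\tilde X)\mid\tilde X,\mathsf M\big].
$$

Under the reference law, given $\tilde X$, the phase $t(\tilde X)$ is uniform modulo the period and independent of $\eta_I$. Lemma 6 gives $|\bar u|\le1/q$. The cell contributes at most $8\varepsilon^2/q^2$.

*Extra evaluations.* Given the history, the unrevealed cell variables remain independent, and the law of each depends only on the observations from its own cell. A query therefore contributes nothing unless it reveals a cell with exactly one sample point for the first time. In that case, the two conditional densities of the cell variables, relative to the conditional reference law, are

$$
a_\pm=\frac{1\pm\varepsilon u_I(\tilde X)}{1\pm\varepsilon\bar u}.
$$

Since $\varepsilon\le\frac14$, we have $a_\pm\ge\frac35$ and $|a_+-a_-|\le\frac{64}{15}\varepsilon$. Bounding KL by $\chi^2$, the query contributes at most $32\varepsilon^2$.

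Each point and each query belongs to at most one block, and all expectations in the chain rule are under $P_\omega$. Summing over $b$ gives

$$
\sum_b\mathrm{KL}(P_\omega\|P_{\omega^b})\le\gamma^2h^{2\beta}\Big(\frac{8n}{q^2}+8n^2h^D+32Q\Big).
$$

Since $h^{2\beta-2}\le\rho$, the inequalities $\rho\le r_{\rm SM}$, $\rho\le r_{\rm pair}$ and $\rho\le r(Q)$ give, respectively,

$$
\frac{h^{2\beta}n}{q^2}\le\frac{9h^{4\beta-4}n}{\Lambda^2}\le9k,\qquad h^{D+2\beta}n^2\le k,\qquad h^{2\beta}Q\le k.
$$

The sum is therefore at most $112\gamma^2k$.

In both cases, the average of $\mathrm{KL}(P_\omega\|P_{\omega^b})$ over $b$ and $\omega$ is at most $224\gamma^2\le\frac12$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac12$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. This proves (8).

### B.4 From signs to regret

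By (6) and (7), the candidate with the correct signs satisfies

$$
\mathbb E\min_jJ(p_j)\le\mathbb E\,J(p_\omega)\le C_2\,\kappa\,\gamma^2h^{2\beta-2},
$$

with $C_2$ an absolute constant.

Now consider a cell whose offset is regular and whose block has been given the wrong sign. The ramp part of $H'$ occupies volume at least $h^D/8$ in that cell. By (5) and (7), the score error there is at least $\gamma h^{\beta-1}/2$. Since $g_\omega\ge\frac12$, the cell contributes at least $\gamma^2h^{2\beta-2}h^D/128$ to $J(p_{\hat\omega})$.

The blocks have equal size and contain at least $h^{-D}/2$ cells in total. By (8), the probability of a wrong sign together with a regular offset, averaged over these cells, is at least $\frac14-\kappa\ge\frac18$. Hence

$$
\mathbb E\,J(p_{\hat\omega})\ge\gamma^2h^{2\beta-2}/2048.
$$

Choose $\kappa$ so that $AC_2\kappa\le1/4096$. The average regret under the prior is then at least $\gamma^2h^{2\beta-2}/4096$. This is at least a constant multiple of $\rho$, because $h\ge h_*/3$. The worst-case regret is no smaller, which completes the proof of Proposition 1. ∎

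## C Kernel exponential family candidates

*Proof of Proposition 3.* Fix $n$, $K$, $\Lambda$, and a rule using derivatives up to order $d$, where we may assume $d\ge2$. Call the array of values and derivatives of a function up to order $d$ at the sample points its *jet*. We modify the candidates of Appendix B in three steps, leaving the targets unchanged. Let $\delta>0$.

*Smoothing.* In the definition of $F$, convolve $T$ with a rescaled copy of a fixed smooth, compactly supported kernel that has integral one and vanishing first and second moments. This preserves quadratics, so it changes $T$ only near its breakpoints. It increases the bounds on $T$, $T'$ and $T''$ by at most an absolute factor, which we absorb into $\gamma$.

As the width tends to zero, $T$ and $T'$ converge uniformly. For small enough width, each divergence changes by at most $\delta$, and the jets change with probability at most $\delta$. Write $\tilde f_j$ for the resulting smooth log-densities.

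*Adding noise.* The space $V$ is dense in $C^d(\mathbb T)$. Indeed, the periodized Gaussian has no zero Fourier coefficient, so every trigonometric polynomial is its convolution with another trigonometric polynomial. Riemann sums for this convolution lie in $V$ and converge in $C^d$.

Take a sequence $\varphi_1,\varphi_2,\ldots\in V$ that is dense in $C^d$. At any $n$ distinct points, their jets span the finite-dimensional space of all jets. So, for some $N$, the jets of $\varphi_1,\dots,\varphi_N$ span that space with probability at least $1-\delta$.

Let $\xi_j=\tau\sum_{a\le N}\xi_{ja}\varphi_a$, where the coefficients $\xi_{ja}$ are independent and uniform on $[-1,1]$. Choose $\tau>0$ small enough that $\|\xi_j\|_{C^d}\le\delta$ always. Given a sample for which the spanning property holds, the jets of $\xi_1,\dots,\xi_K$ have a joint Lebesgue density.

A randomized local rule can add these noise jets to its own observations. The bound of Appendix B therefore applies to our rule when it is run on the original jets plus this noise.

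*Approximating.* Let $v_j$ be the first member of the dense sequence with $\|v_j-\tilde f_j\|_{C^d}\le\delta'$, where $\delta'\le\delta$. Use the candidates $f_j=v_j+\xi_j\in V$. For small $\delta$ they satisfy the score and curvature bounds, because Appendix B left a factor of two to spare in each. Their divergences differ from the original ones by $O(\delta)$.

Given the sample and the prior variables of Appendix B, the jets of $f_j$ are translates of those of $\tilde f_j+\xi_j$, by at most $\delta'$ in each coordinate. Translation is continuous in $L^1$. By dominated convergence, for small enough $\delta'$ the two joint laws of prior variables, sample and jets are within $2\delta$ in total variation.

Since the divergences are bounded, the rule's average regret on the new candidates is at least the bound of Appendix B minus $O(A\delta)$. Letting $\delta\to0$ proves the claim. ∎

## D Regret of held-out score matching

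*Proof of Proposition 4.* A Lipschitz score is differentiable almost everywhere, and integration by parts on $\mathbb T$ is valid for it. Each summand of $\hat J(p_j)$ is bounded in absolute value by $D\Lambda+L^2/2\le C\Lambda$. Hoeffding's maximal inequality gives

$$
\mathbb E\,J(p_{\hat\jmath})-\min_jJ(p_j)\le2\,\mathbb E\max_j\big|\hat J(p_j)-\mathbb E\hat J(p_j)\big|\le C\Lambda\sqrt{k/n}.
$$

Since $J$ is also bounded, the upper bound follows.

For the lower bound, let $p_0=p_1$ be uniform. Put

$$
a^2=\tfrac1{40}\min\{1,\Lambda/\sqrt n\},\qquad
\nu=2\pi\Big\lfloor\frac{\Lambda}{2\pi a}\Big\rfloor,\qquad
p_2(x)\propto\exp\Big(\frac a\nu\cos\nu x_1\Big).
$$

Since $2\pi a<1\le\Lambda$, we have $\Lambda/2\le a\nu\le\Lambda$. So $p_2$ is admissible, and $J(p_2)=a^2/4$.

Let $Z=\sum_i\cos(\nu X_{i,1})$. Then

$$
\hat J(p_2)-\hat J(p_1)\le-\frac{a\nu Z}{n}+\frac{a^2}2,
$$

which is negative whenever $Z\ge\sqrt n/2$. The variable $Z$ is symmetric, with $\mathbb EZ^2=n/2$ and $\mathbb EZ^4\le3n^2/4$. The Paley–Zygmund inequality gives $\Pr(Z\ge\sqrt n/2)\ge1/24$. Since $J(p_1)=0$, the regret is at least $a^2/96$ for every $A$. ∎
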